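# How large must the noise be for ridge regression to outperform SLOPE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Weng and Maleki showed, through state evolution, that as the noise level $\sigma_z$ grows, SLOPE improves on the zero estimator by an exponentially small amount, while ridge regression improves by a polynomial amount. We determine where this separation begins, for the true risk and over all weight sequences. With a Gaussian design and $n$ proportional to $p$, the best SLOPE estimator asymptotically attains the whole improvement of ridge regression if and only if $\sigma_z^4/p\to0$. At every large noise level, the fraction it attains is $\exp\{-\Theta(\min(\sigma_z^4/p,\ \sigma_z\sqrt p))\}$ up to constant factors. This collapse comes from fixing the regularization parameter in advance. If the parameter may depend on the data, the best fraction beyond the threshold is a universal constant, $0.8098\ldots$, attained by an $\ell_1+\ell_\infty$ penalty. In fixed dimension we find the exact exponent of every SLOPE estimator and the weights that optimize it.

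*Keywords:* data-driven tuning, large noise, mean square error, phase transition, Ridge, SLOPE

## 1 Introduction

Consider the linear model $y=Ax+z$, with design $A\in\mathbb R^{n\times p}$ and noise of variance $\sigma_z^2$. Given weights $\lambda_1\ge\dots\ge\lambda_p\ge0$ with $\lambda_1>0$, the SLOPE estimator [3] is
$$\hat x(\gamma)\in\arg\min_b\ \tfrac12\|y-Ab\|^2+\gamma\|b\|_\lambda,\qquad \|b\|_\lambda=\sum_i\lambda_i|b|_{(i)}.\tag{1}$$
When the noise is large, good estimators are close to zero, so they are compared through their *gain*
$$G(\hat x)=\|x\|^2-\mathbb E\|\hat x-x\|^2 .$$
Optimally tuned ridge regression has gain $G_{\rm ridge}\approx\|x\|^4/(p\sigma_z^2)$, the best in the bridge family [2].

Wang, Weng and Maleki [1] fix the dimension and the weights and let $\sigma_z\to\infty$. They prove that the gain predicted for SLOPE by state evolution is $O(e^{-c\sigma_z^2})$, and they point out that this leaves the optimal weights undetermined. Hu and Lu [4] fix $\sigma_z$ and let $p\to\infty$. In their limit, suitable weights reproduce any odd, nondecreasing, 1-Lipschitz denoiser, including the linear one of ridge regression.

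The two orders of limits thus lead to opposite conclusions. We ask at what noise level, relative to the dimension, one gives way to the other, and why. Our contributions are the following.

1. We locate the transition at $\sigma_z^2\asymp\sqrt p$, and we find the order of the exponent of the best SLOPE gain at all larger noise levels.
2. We show that data-driven tuning removes the exponential loss but not the transition. The best ratio of the SLOPE gain to the ridge gain then drops from $1$ to $0.8098\ldots$.
3. In the limit taken in [1], we find the exact exponent for every weight sequence and optimize it. The true gain decays exponentially in $\sigma_z$, whereas its state evolution prediction decays exponentially in $\sigma_z^2$.

***Related Works.*** The closest results are those of [1] and [4] described above. Celentano [5] extends the separable description of SLOPE to all symmetric convex penalties. Bu, Klusowski, Rush and Su [6] show that suitable weights improve on LASSO for a fixed prior. Bu, Klusowski, Rush and Wu [7] observe numerically that weights with two levels do well under large noise; our optimal weights are of this kind. The advantage of ridge regression for weak signals is also studied in [8, 9]. These works do not optimize over SLOPE weights while the noise grows with the dimension.

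We work with the estimator itself and do not pass through state evolution. Gaussian integration by parts for risk calculations goes back to Stein [10]. The constant $0.8098\ldots$ is the classical efficiency of grouping a normal variable into three classes [11]. Our proof that it cannot be exceeded uses a finite-sample form of the principle that a Gaussian process with drift has a unique maximizer [12].

***Notations.*** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|W\|_{L^2}=(\mathbb E\|W\|^2)^{1/2}$, and $A_i$ for the $i$th column of $A$. The absolute entries of $u$ in decreasing order are $|u|_{(i)}$. We set $T_j(u)=\sum_{i\le j}|u|_{(i)}$ and $\Lambda_j=\sum_{i\le j}\lambda_i$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. A norm is *symmetric* if it is invariant under signed permutations.

Section 2 states the results, Section 3 lists some open directions, and Section 4 contains the proofs.

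## 2 Main Results

Fix $\kappa\ge1$. Unless stated otherwise, the positive constants $c,C$ depend only on $\kappa$.

**Assumption 1 (Linear scaling).** $\kappa^{-1}\le\delta=n/p\le\kappa$.

**Assumption 2 (Gaussian design and noise).** The variables $A_{ij}\sim\mathcal N(0,1/n)$ and $z_i\sim\mathcal N(0,\sigma_z^2)$ are independent.

**Assumption 3 (Bounded signal).** $\|x\|_\infty\le\kappa$ and $\|x\|^2/p\ge\kappa^{-1}$.

The scaling is that of [1]. We additionally require Gaussian noise and bounded entries, but we assume nothing about sparsity, ties or the weights. If (1) has several solutions, we take the one of least Euclidean norm.

A *tuning rule* is a positive measurable function $\hat\gamma(A,y)$ that is unchanged when the columns of $A$ are permuted or change sign. Cross-validation is an example. The weights and the rule may be chosen with knowledge of $x$ and $\sigma_z$. Define the efficiencies
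$$\mathcal E_{\rm fix}=\sup_{\lambda,\gamma}\frac{G(\hat x(\gamma))}{G_{\rm ridge}},\qquad \mathcal E_{\rm data}=\sup_{\lambda,\hat\gamma}\frac{G(\hat x(\hat\gamma))}{G_{\rm ridge}},$$
where $G_{\rm ridge}$ is the gain of ridge regression at its best deterministic parameter.

### 2.1 Large noise sensitivity under fixed tuning

**Theorem 1.** *Let $\psi=\min(\sigma_z^4/p,\ \sigma_z\sqrt p)$. For all $p\ge C$ and $\sigma_z\ge C$,*
$$c\,e^{-C\psi}\le\mathcal E_{\rm fix}\le C\,e^{-c\psi}.$$
*The upper bound holds with any symmetric norm in place of $\|\cdot\|_\lambda$. The lower bound is achieved by $\lambda=(1,0,\dots,0)$.*

**Theorem 2.** *Let $p\to\infty$ and $\sigma_z\to\infty$. Then*
$$\mathcal E_{\rm fix}\to1\iff\sigma_z^4/p\to0,\qquad\qquad \mathcal E_{\rm fix}\to0\iff\sigma_z^4/p\to\infty .$$
*In the first case, any efficiency below one is exceeded by explicit weights that satisfy $\lambda_1/\lambda_p=O(\sqrt{\log p})$ and depend on $x$ only through $\|x\|$.*

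The proofs are in Sections 4.1 and 4.2.

**Remark 1.** The scale $\sigma_z^2\asymp\sqrt p$ is the boundary for detecting a dense signal [13]. Thus the best SLOPE estimator falls behind ridge regression only when one can no longer test consistently whether $x=0$.

**Remark 2.** Theorem 1 covers the unsquared Euclidean norm, whose nonzero solutions trace out the ridge path. The exponential loss beyond the threshold is therefore not caused by sparsity or sorting. It comes from using a norm as the penalty, with a multiplier chosen before the data are seen.

### 2.2 Large noise sensitivity under data-driven tuning

Let
$$c_*=\max_{a\ge0}\frac{2\phi(a)^2}{\Phi(-a)}=0.8098\ldots,$$
let $a_*=0.612\ldots$ be the maximizer, and let $u_*=2\Phi(-a_*)=0.540\ldots$.

**Theorem 3.** *Let $p\to\infty$ and $\sigma_z\to\infty$.*

*(i) Take $\|b\|_\lambda=\|b\|_1+u_*p\|b\|_\infty$. Let $\hat\gamma$ be the smallest $\gamma\ge a_*\sigma_z/2$ for which $\|\hat x(\gamma)\|_\lambda\le4a_*u_*\|x\|^2/\sigma_z$. Then $G(\hat x(\hat\gamma))/G_{\rm ridge}\to c_*$.*

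*(ii) We have*
$$\mathcal E_{\rm data}\to\begin{cases}1,&\text{if }\sigma_z^4/p\to0,\\ c_*,&\text{if }\sigma_z^4/p\to\infty.\end{cases}$$

*(iii) If the supremum is restricted to weights with $\lambda_1\le\kappa\Lambda_p/p$, then $\mathcal E_{\rm data}\to0$.*

The proof is in Section 4.3.

**Remark 3.** With probability tending to one, the estimator in (i) is least squares constrained to a SLOPE ball of deterministic radius. Beyond the threshold, this constrained form keeps $81\%$ of the ridge gain, while every penalized form with fixed tuning loses almost all of it. The weights in (i) do not depend on the signal, the noise level or $\delta$.

**Remark 4.** Part (iii) covers LASSO and all weights permitted by the assumptions of [1]. For that class, the advantage of ridge regression extends to the true risk and to every tuning rule. By Theorem 2, it disappears below the threshold once the weights may vary by a factor of order $\sqrt{\log p}$, as the Benjamini–Hochberg weights of [3] do.

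### 2.3 The optimal weights in fixed dimension

Let $\mathcal U_j$ be the set of vectors with exactly $j$ nonzero entries, each equal to $\pm j^{-1/2}$. For a union $\mathcal U$ of such sets, put
$$F_{\mathcal U}(\tau)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}e^{\tau\langle u,x\rangle}\big(\tau\langle u,x\rangle-1\big).$$
For $x\neq0$, this function increases strictly from $-1$ to $\infty$ on $[0,\infty)$. Let $\tau_j$ be its root for $\mathcal U=\mathcal U_j$. Let $\tau_\lambda$ be its root when $\mathcal U$ is the union of the $\mathcal U_j$ over the minimizers $j$ of $\Lambda_j/\sqrt j$.

Write $e_\lambda(\gamma^*_\lambda,\sigma_z)$ for the optimally tuned state evolution error of [1], recalled in Section 4.6.

**Theorem 4.** *Fix $n$, $p$, $x\ne0$ and $\lambda$. As $\sigma_z\to\infty$,*
$$\log\sup_\gamma G(\hat x(\gamma))\sim-\tau_\lambda\sqrt n\,\sigma_z,\qquad \log\Big(\frac{\|x\|^2}p-e_\lambda(\gamma_\lambda^*,\sigma_z)\Big)\sim-\frac{\tau_\lambda^2\sigma_z^2}2 .$$
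*Moreover, $\min_\lambda\tau_\lambda=\min_j\tau_j$. If $j^*$ minimizes $\tau_j$, the penalty $\|b\|_1+j^*\|b\|_\infty$ has the optimal exponent for both quantities.*

Here the answer depends on the shape of the signal, and both extremes occur.

**Proposition 1.** *Suppose $x$ has $k$ nonzero entries, all of the same magnitude. If $k\le p/12$, then $j^*=1$ and LASSO has the optimal exponent. If $k=p$, then $j^*=p$ and the $\ell_\infty$ penalty has the optimal exponent.*

Both results are proved in Section 4.4.

## 3 Discussions

The large noise comparison of SLOPE with ridge regression depends on the ratio $\sigma_z^4/p$, on how unequal the weights may be, and on whether the tuning sees the data. Three questions remain open.

1. What are the limits of $\mathcal E_{\rm fix}$ and $\mathcal E_{\rm data}$ when $\sigma_z^4/p$ tends to a positive constant?
2. Theorem 1 gives the exponent up to constants. What is its exact value for $\sqrt p\ll\sigma_z^2\ll p$?
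3. Our proofs use the sign and permutation symmetry of the design. What replaces $c_*$ for correlated designs?

## 4 Proof

We divide $x,y,z,\gamma$ and $\hat x$ by $\sigma_z$, so that the noise has variance one. Write $\theta=x/\sigma_z$, $\hat b=\hat x/\sigma_z$, and $G=\mathbb E[2\langle\hat b,\theta\rangle-\|\hat b\|^2]$ for the rescaled gain. Set
$$\varepsilon=\|\theta\|^2/p\asymp\sigma_z^{-2},\qquad s=\varepsilon\sqrt p,\qquad \xi=A^\top y .$$
Then $\|\theta\|_\infty^2\le C\varepsilon$ and $\psi\asymp\min(s^{-2},\sqrt{p/\varepsilon})$. Throughout, $\varepsilon$ is small.

Let $J$ be the penalty, including its multiplier, and let $\mathcal D$ be the unit ball of its dual norm. For SLOPE,
$$\mathcal D=\{u:T_j(u)\le\gamma\Lambda_j\text{ for all }j\}.$$
With $g=\xi-A^\top A\hat b$, the optimality conditions are $g\in\mathcal D$ and $\langle g,\hat b\rangle=J(\hat b)$. They imply
$$\|A\hat b\|^2=\langle\xi,\hat b\rangle-J(\hat b),\qquad J(\hat b)\le\|y\|\,\|A\hat b\|\le\|y\|^2.\tag{2}$$
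They also say that $y-A\hat b$ is the projection of $y$ onto $\{w:A^\top w\in\mathcal D\}$. For fixed $J$, the distance $d(y)=\|A\hat b\|$ is therefore convex and 1-Lipschitz, and $\nabla d^2=2A\hat b$.

The following two lemmas are proved in Section 4.5. Standard facts are collected in Section 4.6.

**Lemma 1.** *Let $v=1+\varepsilon/\delta$ and $\Sigma=I-\theta\theta^\top/(nv)$, so that $v^{-1}I\preceq\Sigma\preceq I$. Then*
$$\xi=\frac{\|y\|^2}{nv}\theta+\frac{\|y\|}{\sqrt n}\Sigma^{1/2}h,\qquad A^\top A=\frac{\xi\xi^\top}{\|y\|^2}+B^\top B.\tag{3}$$
*Here $y\sim\mathcal N(0,vI_n)$, $h\sim\mathcal N(0,I_p)$ and $B$ are independent, and $B$ has $n-1$ independent $\mathcal N(0,\Sigma/n)$ rows. For each $\eta\in(0,1)$ and all sufficiently small $\varepsilon$, the following hold.*

*(i) $\mathbb P(\|\xi-h\|>\eta\sqrt p)\le Ce^{-c_\eta p}$.*

*(ii) If $H$ is 1-Lipschitz, then $\mathbb P(|H(\xi)-m|>u)\le Ce^{-c\min(u^2,u\sqrt p)}$. Here $m$ may be either $\mathbb EH(\xi)$ or $\mathbb EH(\theta+\sqrt v\,\Sigma^{1/2}h)$.*

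*(iii) For $t>0$, $\ \Phi(-\sqrt t)^2\le\mathbb P(\sqrt\delta\|\xi\|_1>t)\le\mathbb P(\sqrt n\|\xi\|>t)\le C_\eta^p\,e^{-(1-\eta)t}$.*

All our estimators are *equivariant*: $\hat b(AQ,y)=Q^\top\hat b(A,y)$ for every signed permutation matrix $Q$. Define
$$\varphi(u)_i=\theta_i\tanh(\theta_iu_i),\qquad e_i=\Big\langle A_i,\sum_{k\ne i}\theta_kA_k\Big\rangle,\qquad\mu=\varphi(\xi-e).$$

**Lemma 2.** *The rescaled ridge gain is $s^2(1+O(\varepsilon))$. For every square integrable equivariant $\hat b$, the following hold.*

*(i) $G=\mathbb E[2\langle\hat b,\mu\rangle-\|\hat b\|^2]\le Cs^2$. If $G>0$, then $\|\hat b\|_{L^2}\le Cs$.*

*(ii) As $p\to\infty$ and $\varepsilon\to0$, uniformly in $\hat b$,*
$$G=\mathbb E\big[2\varepsilon\langle\hat b,\xi\rangle-\|\hat b\|^2\big]+o(s)\|\hat b\|_{L^2}\qquad\text{and}\qquad G\le(1+o(1))s^2 .$$

### 4.1 Proof of Theorem 1

#### 4.1.1 Sketch of the proof

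By Lemma 2, a useful estimator has length of order $s$. The length $\|y\|$ fluctuates by order one, and a norm penalty passes this fluctuation on to the fit. When $s\ll1$, the multiplier must therefore lie so far in the tail that the data rarely cross it, and then only slightly. Radial integration by parts turns this into the upper bound. For the lower bound, we find a multiplier at which the overshoot has the right size.

#### 4.1.2 The upper bound

By Lemma 2(i), we may assume that $G>0$ and that $\psi$ is large, so $s\le1$. Put $\bar\lambda=J(\mathbf 1)/p$. Symmetry of $J$ gives
$$\bar\lambda\|b\|_1\le J(b),\qquad\|g\|_1\le p\bar\lambda,\qquad\sum_i|g_i||\hat b_i|\le J(\hat b).$$
By Lemmas 1(i) and 2(i),
$$cp\le\mathbb E\|\xi\|_1\le p\bar\lambda+\sqrt p\,\mathbb E[\|A\|^2\|\hat b\|]\le p\bar\lambda+C\varepsilon p,$$
so $\bar\lambda\ge c$. Since $|\mu_i|\le C\varepsilon\{|g_i|+|(A^\top A\hat b)_i|+1+(|e_i|-1)_+\}$, we obtain
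$$2\langle\hat b,\mu\rangle\le C\varepsilon J(\hat b)+\tfrac12\|\hat b\|^2+C\varepsilon^2\|A\|^2d^2+C\varepsilon^2\sum_i(|e_i|-1)_+^2.\tag{4}$$

Choose $R=C(1+\psi/p)$ so that $\mathbb P(\|A\|^2>R)\le e^{-p-\psi}$. Checking the cases $\psi\le p$ and $\psi>p$ separately gives
$$\varepsilon R\,(\sqrt{p\psi}+\psi)\le C.\tag{5}$$
Given $A_i$, the variable $e_i$ is centered normal with variance at most $C\varepsilon\|A_i\|^2$. Thus $\mathbb P(|e_i|>1)\le Ce^{-c\psi}$ by (5). By Cauchy–Schwarz, the last term of (4) has mean at most $Cs^2e^{-c\psi}$.

Next, (2) and integration by parts in $z$ give
$$2\,\mathbb EJ(\hat b)\le\mathbb E\langle y,\nabla d^2\rangle=\mathbb E\big[d^2(\langle y,z\rangle-n)\big].$$
Combining this with (4) and $\|\hat b\|\ge d/\|A\|$ yields
$$G\le\mathbb E[d^2Y_+]+Cs^2e^{-c\psi},\qquad Y=C\varepsilon(\langle y,z\rangle-n)+C\varepsilon^2\|A\|^2-\frac1{2\|A\|^2}.$$

Fix $A$ with $\|A\|^2\le R$. By (5), $\varepsilon R$ is small. Hence $\|A\theta\|^2\le p$ and
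$$Y\le C\varepsilon\big(\|z\|^2-n+\langle A\theta,z\rangle\big)-\frac1{4R}.$$
Bernstein's inequality and (5) give $\mathbb P(Y>0\mid A)\le Ce^{-c\psi}$. Also $\mathbb E[Y_+^4\mid A]\le Cs^4\le C$, so $\mathbb E[Y_+^2\mid A]\le Ce^{-c\psi}$. Gaussian concentration of $d$ gives
$$\mathbb E[d^4\mid A]^{1/2}\le C\big(1+R\,\mathbb E[\|\hat b\|^2\mid A]\big).$$
These matrices $A$ therefore contribute at most $CRe^{-c\psi}$ to $\mathbb E[d^2Y_+]$. The others contribute at most $Cp^2e^{-(p+\psi)/2}$, because $d\le\|y\|$. Since $R\le C\psi$ and $s^{-2}\le C\psi^4$, we conclude that $G\le Cs^2e^{-c\psi}$.

#### 4.1.3 The lower bound

Take $J=\gamma\|\cdot\|_\infty$ with $p/2\le\gamma\le p/\|\theta\|_\infty$. Write $t=\|\hat b\|_\infty$, $X=\|\xi\|_1$ and $D=(X-\gamma)_+$. We have $D\le\|\xi-g\|_1\le p\|A\|^2t$, and (2) gives $\gamma^2t^2\le\|y\|^2tD$. Thus
$$\frac D{p\|A\|^2}\le t\le\frac{\|y\|^2D}{\gamma^2}.\tag{6}$$
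Optimality forces $\hat b_i=t\,\mathrm{sign}(g_i)$ whenever $g_i\ne0$, so $\langle\hat b,\varphi(g)\rangle=t\|\varphi(g)\|_1$. The map $\varphi$ is $C\varepsilon$-Lipschitz in $\ell_1$, and $\|e\|\le2\|A\|^2\|\theta\|$. Hence
$$\langle\hat b,\mu\rangle\ge t\|\varphi(\xi)\|_1-C\varepsilon tp\|A\|^2(t+\sqrt\varepsilon).\tag{7}$$

For a large constant $K$, let $\Omega$ be the event on which
$$p\|A\|^2\le K\gamma,\qquad\|y\|^2\le K\gamma,\qquad\text{and either }D=0\text{ or }\|\varphi(\xi)\|_1\ge\varepsilon\gamma/K .$$
On $\Omega$, the bounds (6), (7) and $\varepsilon\gamma\le p$ give
$$2\langle\hat b,\mu\rangle-\|\hat b\|^2\ge c_1\varepsilon D-C_1pD^2/\gamma^2$$
for small $\varepsilon$, where $c_1,C_1$ depend on $K$. Since $t\le\|y\|^2/\gamma$, both sides have $L^q$ norm at most $C_qp$. By Hölder's inequality, for every $q>1$,
$$G\ge c_1\varepsilon\,\mathbb ED-C_1p\gamma^{-2}\,\mathbb ED^2-C_q\,p\,\mathbb P(\Omega^c)^{1-1/q}.\tag{8}$$

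*Case 1: $\varepsilon p\ge K_1$, for a large constant $K_1$.* Here $\psi\asymp s^{-2}$. Gaussian concentration gives $\|\varphi(h)\|_1\ge c\varepsilon p$ with probability at least $1-Ce^{-cp}$. By Lemma 1(i), $\mathbb P(\Omega^c)\le Ce^{-cp}$ for $\gamma\in[p/2,p]$, and $\mathbb EX/p\in[0.7,0.9]$.

Write $\gamma=\mathbb EX+u\sqrt p$ and $f(u)=\mathbb ED^2/p$, so that $f'(u)=-2\mathbb ED/\sqrt p$. For $|u|\le\sqrt p/10$, (8) becomes
$$G\ge-\tfrac12c_1sf'(u)-4C_1f(u)-Ce^{-cp}.$$
Let $K_2=2(4C_1+1)/c_1$, and let $u_1$ be the first $u\ge-s$ at which $-sf'(u)\ge K_2f(u)$. Jensen's inequality gives $f(-s)\ge s^2$, so
$$f(u)\ge s^2e^{-K_2(u+s)/s}\qquad\text{for }-s\le u\le u_1 .$$
On the other hand, Lemma 1(ii) gives $f(u)\le Ce^{-cu^2}$ for $0\le u\le\sqrt p$. These bounds are incompatible at $u=C_2(1+1/s)$ when $C_2$ is large. That point is at most $\sqrt p/10$ when $K_1$ and $p$ are large. Hence $u_1\le C_2(1+1/s)$, and at $u=u_1$,
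$$G\ge f(u_1)-Ce^{-cp}\ge cs^2e^{-C/s^2}-Ce^{-cp}.$$
The last term is negligible for large $K_1$ and $p$, because $s^{-2}\le p/K_1^2$.

*Case 2: $\varepsilon p<K_1$.* Here $\psi\asymp\sqrt{p/\varepsilon}$. Let $\gamma_0=K_3\sqrt{p/\varepsilon}$, where $K_3$ is a large constant chosen after $K$ and $K_1$. Consider $\gamma\in[\gamma_0,2\gamma_0]$. Then $\gamma/p\ge K_3/\sqrt{K_1}$ is large, and $\gamma\|\theta\|_\infty\le p$ for large $p$.

If $X>\gamma$ and $\sqrt p\|\xi\|\le(1+\eta)\gamma$, expanding the square gives
$$\big\||\xi|-(\gamma/p)\mathbf 1\big\|^2\le3\eta\gamma^2/p.$$
It follows that $\|\varphi(\xi)\|_1\ge(\tanh1-C\sqrt\eta)\varepsilon\gamma\ge\varepsilon\gamma/2$ for a small constant $\eta$. Put $T=\sqrt\delta\,\gamma$. Lemma 1(iii) and the tail bounds for $\|A\|$ and $\|y\|$ now give
$$\mathbb P(\Omega^c)\le3e^{-(1+\eta/2)T},\qquad\big|\log\mathbb ED^k+T\big|\le\eta T/8\quad(k=1,2).$$

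Apply the mean value theorem to $\log\mathbb ED^2$ on $[\gamma_0,2\gamma_0]$. It provides a $\gamma$ with $\mathbb ED^2\le4\delta^{-1/2}\mathbb ED$. Since $p\gamma^{-2}\le\varepsilon/K_3^2$, inequality (8) with a large $q$ gives
$$G\ge\tfrac12c_1\varepsilon e^{-(1+\eta/8)T}-Cpe^{-(1+\eta/4)T}\ge e^{-C\gamma}.$$
The last step uses $\varepsilon\ge\gamma^{-2}$ and $p\le\gamma$. As $\gamma\asymp\psi$ and $s\le C$, the proof is complete. ∎

### 4.2 Proof of Theorem 2

The second equivalence follows from Theorem 1. Lemma 2(ii) gives $\mathcal E_{\rm fix}\le1+o(1)$. It remains to show that efficiency one is attained exactly when $s\to\infty$.

#### 4.2.1 Sufficiency

Assume $s\to\infty$. Fix $0<a_1<\dots<a_L$ and $\nu_1,\dots,\nu_L>0$; constants in this subsection may depend on them. Define
$$q_l(u)=\mathrm{sign}(u)\mathbf 1\{|u|>a_l\},\qquad q=\sum_l\nu_lq_l,\qquad H_l(u)=\sum_i(|u_i|-a_l)_+ ,$$
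where $q_l$ acts on vectors entrywise. We construct weights for which $\hat b$ is close to $b_0=\varepsilon q(\xi)$.

*The weights.* For $1\le l\le L$, let
$$\Gamma_l=\mathbb E[q_l(Z)q(Z)]+\delta^{-1}\mathbb E[Zq_l(Z)]\,\mathbb E[Zq(Z)],$$
$$m_l=p\big\{\mathbb E(|Z|-a_l)_++\varepsilon(1+\delta^{-1})\phi(a_l)-\varepsilon\Gamma_l\big\}.$$
Also let $m_0=0$ and $a_0=K\sqrt{\log p}$, with $K$ large. Take $\gamma=1$ and
$$\Lambda_j=\min_{0\le l\le L}(m_l+a_lj).$$
This sequence is concave with increments in $[a_1,a_0]$, so it defines weights of the stated kind. Its dual ball is
$$\mathcal D=\{u:\|u\|_\infty\le a_0,\ H_l(u)\le m_l\text{ for }1\le l\le L\}.$$
Since $H_l(u/(1+t))\le H_l(u)/(1+t)$ for $t\ge0$, we have
$$\mathrm{dist}(u,\mathcal D)\le\|u\|\Big(\max_{l\ge1}\big(H_l(u)/m_l-1\big)_++\mathbf 1\{\|u\|_\infty>a_0\}\Big).\tag{9}$$

*Approximate optimality of $b_0$.* Let $r=A^\top Ab_0$ and $g_0=\xi-r$. In this step, random remainders are measured in $L^4$.

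Lemma 1(ii) and a Taylor expansion of the Gaussian expectation give
$$H_l(\xi)=m_l+\varepsilon p\Gamma_l+o(\varepsilon p).$$
Here we used $\sqrt p=o(\varepsilon p)$, which is the hypothesis $s\to\infty$. By (3), Lemma 1(i) and the law of large numbers, $\langle q_l(\xi),r\rangle/(\varepsilon p)-\Gamma_l\to0$ in probability. The ratio is bounded by $C\|A\|^2$, so the convergence also holds in $L^4$. Therefore
$$H_l(\xi)-\langle q_l(\xi),r\rangle=m_l+o(\varepsilon p).\tag{10}$$

The left side of (10) is the linearization of $H_l(g_0)$ at $\xi$. For any $\eta>0$, its error is at most
$$2\sum_i|r_i|\mathbf 1\big\{\big||\xi_i|-a_l\big|\le|r_i|\big\}\le2\|r\|\cdot\#\big\{i:\big||\xi_i|-a_l\big|\le\eta\big\}^{1/2}+2\|r\|^2/\eta .$$
Since $\|r\|\le C\|A\|^2\varepsilon\sqrt p$, this is at most $(C\sqrt\eta+o(1))\varepsilon p$. Hence $H_l(g_0)=m_l+o(\varepsilon p)$.

Moreover, $\mathbb P(\|g_0\|_\infty>a_0)\le Cp^{-2}$. This follows from (3), using Gaussian tails for the entries of $\Sigma^{1/2}h$ and Bernstein's inequality for those of $B^\top Bb_0$. Thus (9) gives $\|\mathrm{dist}(g_0,\mathcal D)\|_{L^2}=o(s)$.

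By the definition of $\Lambda_j$ and (10),
$$J(q_l(\xi))\le m_l+a_l\|q_l(\xi)\|_1=m_l+\langle\xi,q_l(\xi)\rangle-H_l(\xi)=\langle g_0,q_l(\xi)\rangle+o(\varepsilon p).$$
Summing over $l$ gives $J(b_0)-\langle g_0,b_0\rangle\le o(s^2)$.

Up to a constant, the objective in (1) equals $\frac12\|A(b-b_0)\|^2+J(b)-\langle g_0,b\rangle$. Compare its values at $\hat b$ and $b_0$, and use the inequality
$$\langle u,b\rangle\le J(b)+\mathrm{dist}(u,\mathcal D)\|b\|.\tag{11}$$
This yields
$$\mathbb E\|A(\hat b-b_0)\|^2\le o(s^2)+o(s)\|\hat b\|_{L^2}.\tag{12}$$

*From the fit to the coefficients.* By (2), $\hat b$ lies in the cone generated by
$$S=\{b:\|b\|\le1,\ J(b)\le\langle\xi,b\rangle\}.$$
Fix a small $\alpha>0$, and let $h'$ be an independent standard Gaussian vector. For $b\in S$, (11) gives $\alpha\langle h',b\rangle\le\mathrm{dist}(\xi+\alpha h',\mathcal D)$. The Gaussian width of $S$ therefore satisfies
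$$\alpha\,w(S)\le\|\xi-h\|+\mathbb E_{h'}\mathrm{dist}(h+\alpha h',\mathcal D).$$
The last term is 1-Lipschitz in $h$. Its mean is at most $(C\alpha^2+o(1))\sqrt p$ by (9), since $h+\alpha h'\sim\mathcal N(0,(1+\alpha^2)I)$. Hence $w(S)\le C\alpha\sqrt p$ with probability at least $1-Ce^{-c_\alpha p}$.

The matrix $B$ is independent of $S$ and $b_0$. Apply the matrix deviation inequality to the image under $\Sigma^{1/2}$ of $S+\{b\in\mathbb Rb_0:\|b\|\le1\}$. With probability at least $1-Ce^{-c_\alpha p}$, it gives
$$\|\hat b-b_0\|\le\|B(\hat b-b_0)\|+C\alpha(\|\hat b\|+\|b_0\|).$$
The exceptional event contributes $o(1)$ to the second moment, because $\|\hat b\|\le\|y\|^2/a_1$ by (2).

Now $\|Bb\|\le\|Ab\|$ for all $b$, and $\|b_0\|\le Cs$. Combining these facts with (12) and letting $\alpha\to0$ gives $\|\hat b-b_0\|_{L^2}=o(s)$. By Lemma 2(ii),
$$G/s^2\to1-\mathbb E(Z-q(Z))^2 .$$
A suitable staircase $q$ makes this limit arbitrarily close to one.

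#### 4.2.2 Necessity

Suppose that $G/s^2\to1$ along a subsequence on which $s$ is bounded and $\delta$ converges. Lemma 2(ii) gives $\|\hat b-\varepsilon\xi\|_{L^2}=o(s)$. By (3), in probability,
$$d(y)/s\to\sqrt{1+1/\delta},\qquad\langle\xi,\hat b\rangle/(s\sqrt p)\to1 .$$
Put $y'=(1+n^{-1/2})y$. Convexity of $d$ gives
$$d(y')\ge d(y)+\frac{\langle\xi,\hat b\rangle}{\sqrt n\,d(y)}=d(y)+\frac1{\sqrt{1+\delta}}+o_{\mathbb P}(1).$$
The law of $(A,y')$ has bounded Kullback–Leibler divergence from that of $(A,y)$, so it is contiguous to it. Hence $d(y')/s$ has the same limit as $d(y)/s$. Since $s$ is bounded, this contradicts the last display. ∎

### 4.3 Proof of Theorem 3

**Part (i).** Stationarity at $a_*$ gives $\phi(a_*)=a_*u_*$. Thus $c_*=4a_*^2u_*$ and $\mathbb E(|Z|-a_*)_+=a_*u_*$.

The rule ensures $\|\hat b\|_\lambda\le4a_*u_*\varepsilon p$. Hence $t=\|\hat b\|_\infty\le4a_*\varepsilon$, and $\|g-h\|=o_{\mathbb P}(\sqrt p)$. The condition $g\in\mathcal D$ reads
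$$p^{-1}\sum_i(|g_i|-\hat\gamma)_+\le u_*\hat\gamma,$$
with equality when $\hat b\ne0$. The inequality forces $\hat\gamma\ge a_*-o_{\mathbb P}(1)$, so the lower limit $a_*/2$ is inactive with high probability.

The map $\gamma\mapsto\|\hat b(\gamma)\|_\lambda$ is continuous, by (2) and continuity of the projection. Therefore $\|\hat b\|_\lambda=4a_*u_*\varepsilon p$ with high probability. The equality case above then gives $\hat\gamma\to a_*$ in probability.

By optimality, $\hat b_i=0$ if $|g_i|<\hat\gamma$, and $\hat b_i=t\,\mathrm{sign}(g_i)$ if $|g_i|>\hat\gamma$. So, for all but $o_{\mathbb P}(p)$ indices,
$$\hat b_i=t\,\mathrm{sign}(h_i)\mathbf 1\{|h_i|>a_*\}.$$
Consequently $\|\hat b\|_\lambda=(2u_*+o_{\mathbb P}(1))tp$, and $t/\varepsilon\to2a_*$. Lemma 2(ii) and uniform integrability give
$$G/s^2\to8a_*\phi(a_*)-4a_*^2u_*=c_* .$$

**Part (ii).** The first limit follows from Theorem 2 and Lemma 2(ii). For the second, part (i) gives the lower bound. For the upper bound, let $s\to0$ and take any weights and rules with $G>0$.

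Let $\rho=\langle\hat b,\xi\rangle^2/(p\|\hat b\|^2)$, with $\rho=0$ if $\hat b=0$. Lemma 2 and completion of the square give
$$G/s^2\le\mathbb E\rho+o(1).\tag{13}$$
Since $\rho\le\|\xi\|^2/p$ is uniformly integrable, it suffices to bound $\rho$ in probability. We will show that $\hat b$ has essentially only one nonzero magnitude.

Call $j$ a *jump* if $\Delta_j=|\hat b|_{(j)}-|\hat b|_{(j+1)}>0$, where $|\hat b|_{(p+1)}=0$. We have $T_j(g)\le\hat\gamma\Lambda_j$ for all $j$, and
$$\sum_j\Delta_j\hat\gamma\Lambda_j=J(\hat b)=\langle g,\hat b\rangle\le\sum_j\Delta_jT_j(g).$$
Hence $T_j(g)=\hat\gamma\Lambda_j$ at every jump.

Fix $N$, and split $\{1,\dots,p\}$ into consecutive blocks $I_1,\dots,I_N$ of nearly equal size. Put
$$M_k=\max_{j\in I_k}\log\big(T_j(\xi)/\Lambda_j\big).$$
By Lemma 2(i), $\|g-\xi\|=O_{\mathbb P}(s)=o_{\mathbb P}(1)$, so $\max_j|T_j(g)-T_j(\xi)|=o_{\mathbb P}(\sqrt p)$. With high probability, $T_j(\xi)\ge c_Np$ for all $j\notin I_1$. Thus every block $I_k$ with $k\ge2$ that contains a jump satisfies
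$$M_k=\log\hat\gamma+o_{\mathbb P}(p^{-1/2}).\tag{14}$$

We claim that, for $k\ge2$, $k'\ge k+2$ and fixed $\eta>0$, uniformly in the weights,
$$\mathbb P\big(|M_k-M_{k'}|\le\eta/\sqrt p\big)\le C_N\eta+o(1).\tag{15}$$

First we reduce to a standard Gaussian vector. The difference $M_k-M_{k'}$ is unchanged by rescaling $\xi$ or changing the signs of its entries. Given $y$, the vector $\sqrt n\,\xi/\|y\|$ has law $\mathcal N(\beta\theta,\Sigma)$, where $\beta=\|y\|/(\sqrt n\,v)=O_{\mathbb P}(1)$. Replacing $\Sigma$ by $I$ costs $O(\varepsilon)$ in total variation. After the signs are randomized, the $\chi^2$ divergence from $\mathcal N(0,I)$ is
$$\prod_i\cosh(\beta^2\theta_i^2)-1\le e^{C\beta^4s^2}-1=o_{\mathbb P}(1).$$
So we may replace $\xi$ by $h$ in (15).

Now condition on the order statistics $|h|_{(i)}$ with $i\notin I_{k+1}$. This fixes $M_k$. The sum $V$ of the remaining order statistics is distributed as a sum of $|I_{k+1}|$ independent half-normal variables truncated to an interval. The endpoints of that interval converge to distinct positive constants. On a conditioning event of probability tending to one, $\mathrm{Var}(V)\asymp p$, and $M_{k'}$ is an increasing function of $V$ with slope at least $c_N/p$. The event in (15) thus confines $V$ to an interval of length $C_N\eta\sqrt p$. The Berry–Esseen theorem proves (15).

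By (14) and (15), with high probability all jumps lie in $I_1$ and two adjacent blocks. Outside at most $4p/N$ coordinates, the entries $|\hat b_i|$ then take at most one nonzero value. By Cauchy–Schwarz,
$$\rho\le\max_j\frac{T_j(\xi)^2}{jp}+\frac1p\sum_{i\le4p/N}|\xi|_{(i)}^2 .$$
The limit of the second term tends to zero as $N\to\infty$. The first term converges to $c_*$. Indeed, for $j/p$ bounded below and $a$ defined by $j/p=2\Phi(-a)$, the law of large numbers gives $T_j(\xi)/p=2\phi(a)+o_{\mathbb P}(1)$ uniformly. Small $j$ are controlled by $T_j(\xi)^2/j\le\sum_{i\le j}|\xi|_{(i)}^2$. Now (13) gives $\limsup G/s^2\le c_*$.

**Part (iii).** Again assume $G>0$, so that (13) holds and $\|g-h\|=o_{\mathbb P}(\sqrt p)$. Then $\hat\gamma\lambda_1\ge\|g\|_\infty\to\infty$ in probability. Since
$$\hat\gamma(\Lambda_p/p)\|\hat b\|_1\le J(\hat b)\le\|g\|\|\hat b\|,$$
we get $\|\hat b\|_1=o_{\mathbb P}(\sqrt p)\|\hat b\|$. For every $a>0$,
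$$|\langle\hat b,\xi\rangle|\le a\|\hat b\|_1+\|(|\xi|-a)_+\|\,\|\hat b\| .$$
Letting $p\to\infty$ and then $a\to\infty$ shows that $\rho\to0$ in probability. ∎

### 4.4 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Constants may now depend on $n,p,x,\lambda$. The ball $\mathcal D$ is defined by the constraints $\langle g,u\rangle\le r_u$, where $r_u=\gamma\Lambda_j/\sqrt j$ for $u\in\mathcal U_j$. Let $r=\min_ur_u$, and let $\mathcal U$ be the set of minimizers.

Let $\mathbb P_0$ denote the model with $\theta=0$. Then
$$G=\mathbb E_0\big[L\,(2\langle\hat b,\theta\rangle-\|\hat b\|^2)\big],\qquad L=\exp\big(\langle\xi,\theta\rangle-\tfrac12\|A\theta\|^2\big).$$
For a unit vector $u$, put $\pi(r)=\mathbb P_0(\langle\xi,u\rangle>r)$. We claim that if $r,\sigma_z\to\infty$ and $r/\sigma_z\to\tau\in[0,\infty)$, then
$$G=2|\mathcal U|\,r^{-2}\pi(r)\,\big(F_{\mathcal U}(\tau)+o(1)\big).\tag{16}$$

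Under $\mathbb P_0$, we have $\sqrt n\langle\xi,u\rangle=V_+-V_-$, where $V_\pm=\|\sqrt nAu\pm y\|^2/4$ are independent Gamma$(n/2)$ variables. Their density shows that $\pi(r)\sim C r^{n/2-1}e^{-\sqrt nr}$. It also shows that, given $\langle\xi,u\rangle>r$, the variables $V_-$ and $\sqrt n(\langle\xi,u\rangle-r)$ have uniformly exponential tails. The latter converges in law to a standard exponential variable $W$. The matrix $A(I-uu^\top)$ is independent of $(Au,y)$. Under this conditioning, therefore,
$$\|y\|^2/r\to\sqrt n,\qquad\|Au\|^2/r\to1/\sqrt n,\qquad\xi/r\to u,\qquad L\to e^{\tau\langle u,x\rangle}.$$

Let $u\in\mathcal U$ and $t=(\langle\xi,u\rangle-r)/\|Au\|^2$. The vector $g=\xi-tA^\top Au$ satisfies $\langle g,u\rangle=r$ and $g/r\to u$. With conditional probability tending to one, it satisfies all the other constraints strictly, and then $\hat b=tu$. Since $rt$ converges in law to $W$,
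$$r^2L\,(2\langle\hat b,\theta\rangle-\|\hat b\|^2)\ \Rightarrow\ e^{\tau\langle u,x\rangle}\big(2\tau\langle u,x\rangle W-W^2\big).$$
The limit has mean $2e^{\tau\langle u,x\rangle}(\tau\langle u,x\rangle-1)$.

To pass to expectations, partition the event $\{\hat b\ne0\}=\{\xi\notin\mathcal D\}$ according to the constraint attaining $D=\max_u(\langle\xi,u\rangle-r_u)$. Since $\xi/(1+D/r)\in\mathcal D$, (2) gives
$$r\|\hat b\|\le J(\hat b)\le\|y\|^2D/r .$$
Also $L\le e^{C\|\xi\|/r}$. On the cell of $u$, these bounds and the exponential tails give uniform integrability conditionally on $\langle\xi,u\rangle>r_u$. For $u\in\mathcal U$, the cell has conditional probability tending to one. For $u\notin\mathcal U$, we have $\pi(r_u)=o(\pi(r))$. This proves (16).

Taking $r=(\tau_\lambda+\eta)\sigma_z$ in (16), with $\eta>0$ arbitrary, gives the lower bound on the optimal gain.

For the upper bound, consider any tunings with $G>0$. Then $\|\hat b\|_{L^2}\le2\|\theta\|\to0$. We have $\|\xi\|\le Cr+\|A\|^2\|\hat b\|$, and $\xi$ has an unbounded limit law, so $r\to\infty$. Applying (16) along subsequences gives $\liminf r/\sigma_z\ge\tau_\lambda$. Finally, $G\le\|\theta\|^2\,\mathbb P(\|\xi\|>r)$, and Lemma 1(iii) gives the first exponent.

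By (17), the second exponent is that of the sequence model $\xi=\theta+h$, where $\hat b$ is the proximal map of $J$ at $\xi$. The same argument applies, with $A=I$ and $\pi(r)=\Phi(-r)$. Now $t=\langle\xi,u\rangle-r$, and $rt$ again converges conditionally to $W$. Uniform integrability follows from $\|\hat b\|=\mathrm{dist}(\xi,\mathcal D)\le\|\xi\|D/r$. Thus (16) holds, and the Gaussian tail gives the exponent $-\tau_\lambda^2\sigma_z^2/2$.

The function $F_{\mathcal U}$ is an average of functions $F_{\mathcal U_j}$, so $\tau_\lambda\ge\min_j\tau_j$. For the penalty $\|b\|_1+j\|b\|_\infty$, we have $\Lambda_i/\sqrt i=(i+j)/\sqrt i$. This is minimized only at $i=j$, so $\tau_\lambda=\tau_j$. ∎

*Proof of Proposition 1.* We may take the common magnitude to be one. If $k=p$, the equation for $\tau_j$ is $\tau\sqrt j\tanh(\tau/\sqrt j)=1$. Its left side increases strictly in both $\tau$ and $j$, so $j^*=p$.

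Now let $\epsilon=k/p\le1/12$, and put
$$f(t)=t\sinh t-\cosh t+1=\sum_{m\ge1}\frac{2m-1}{(2m)!}t^{2m}.$$
Then $F_{\mathcal U_j}(\tau)+1=\mathbb Ef(\tau S_N/\sqrt j)$, where $S$ is a simple random walk and $N$ is an independent hypergeometric variable. In particular, $\epsilon f(\tau_1)=1$.

Since $f''''\ge0$, the expectation over $S$ is convex in $N$. By Hoeffding's comparison, replacing $N$ by a Binomial$(j,\epsilon)$ variable can only increase it. With $M=1-\epsilon+\epsilon\cosh(\tau/\sqrt j)\ge1$, this gives
$$F_{\mathcal U_j}(\tau)\le M^{j-1}\big(\epsilon\tau\sqrt j\sinh(\tau/\sqrt j)-M\big).$$
So $\tau_j>\tau_1$ for all $j\ge2$, provided that $f(\tau)-\sqrt2\,\tau\sinh(\tau/\sqrt2)>0$ at $\tau=\tau_1$.

The power series of this difference has a negative $\tau^2$ coefficient, and all its higher even coefficients are positive. Once positive, the difference therefore stays positive. At $\tau=2.6$, the two terms equal $11.63\ldots$ and $11.26\ldots$. Since $f(\tau_1)\ge12$, we have $\tau_1>2.6$, and so $j^*=1$.

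Finally, $\Lambda_j/\sqrt j$ is minimized at $j=1$ for LASSO and at $j=p$ for the $\ell_\infty$ penalty. ∎

### 4.5 Basic properties of the model

*Proof of Lemma 1.* Given $y$, the rows of $A$ are independent with laws $\mathcal N(y_i\theta/(nv),\Sigma/n)$. Splitting $A$ into its components along $y$ and orthogonal to $y$ gives (3).

Let $\xi_0=\theta+\sqrt v\,\Sigma^{1/2}h$ and $\omega=\|y\|/\sqrt{nv}$. Then
$$\|\xi-\xi_0\|\le|\omega^2-1|\,\|\theta\|+\sqrt v\,|\omega-1|\,\|h\|,\qquad\|\xi_0-h\|\le\sqrt{\varepsilon p}+C\varepsilon\|h\|.$$
Parts (i) and (ii) follow from Gaussian concentration of $\|y\|$, $\|h\|$ and $H(\xi_0)$.

For (iii), (3) gives
$$\sqrt n\|\xi\|\le\tfrac12(1+C\sqrt\varepsilon)\big(\|y\|^2/v+\|h\|^2\big).$$
The last factor is $\chi^2_{n+p}$, so Chernoff's bound gives the upper estimate. For the lower estimate, choose $w\in\{\pm1\}^p$ with $\langle w,\theta\rangle\ge0$. Then $\|\xi\|_1\ge n^{-1/2}\|y\|\langle\Sigma^{1/2}w,h\rangle$. Now use independence, $\|\Sigma^{1/2}w\|^2\ge p/v$ and $\|y\|\ge|y_1|$. ∎

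*Proof of Lemma 2.* By rotation invariance, the ridge risk is an affine function of $\|\theta\|^2$. It therefore equals its average under the prior $\mathcal N(0,\varepsilon I)$, for which ridge regression with parameter $1/\varepsilon$ is Bayes. If $d_i$ are the eigenvalues of $A^\top A$, the optimal gain is
$$\mathbb E\sum_i\frac{\varepsilon^2d_i}{1+\varepsilon d_i}=s^2(1+O(\varepsilon)).$$

(i) Put $\zeta_i=\xi_i-e_i=\langle A_i,z\rangle+\theta_i\|A_i\|^2$. Replace $A_i$ by $-A_i$, keeping $y$ fixed. This changes the signs of $\hat b_i$ and $\zeta_i$, and multiplies the density of $(A,y)$ by $e^{-2\theta_i\zeta_i}$. Hence $\mathbb E\hat b_i=\mathbb E[\hat b_i\tanh(\theta_i\zeta_i)]$, which is the stated identity. The bounds follow from Cauchy–Schwarz and
$$\mathbb E\|\mu\|^2\le\sum_i\theta_i^4\,\mathbb E\zeta_i^2\le Cs^2 .$$

(ii) Replace $\theta$ by a uniformly random signed permutation $\Theta$ of it. By equivariance, none of the expectations in the statement changes. With $m=\mathbb E[\Theta\mid A,y]$,
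$$G=\mathbb E[2\langle\hat b,m\rangle-\|\hat b\|^2]\le\mathbb E\|m\|^2 .$$
We also have $\mathbb E\langle m,\varepsilon\xi\rangle=s^2$ and $\mathbb E\|\varepsilon\xi\|^2=(1+o(1))s^2$. It suffices to show that $\mathbb Em_1^2\le(1+o(1))\varepsilon^2$, since this gives both $\mathbb E\|m\|^2\le(1+o(1))s^2$ and $\|m-\varepsilon\xi\|_{L^2}=o(s)$.

Fix $K$, and condition also on $\Theta_{K+1},\dots,\Theta_p$. This can only increase the second moment of the posterior mean. Let $A'$ and $\Theta'$ consist of the first $K$ columns and entries, and put $\zeta'=A'^\top(A'\Theta'+z)$. The conditional prior of $\Theta'$ is uniform over the signed permutations of a known vector. The log-likelihood is
$$\ell(\vartheta)=\langle\zeta',\vartheta\rangle-\tfrac12\|A'\vartheta\|^2 .$$

Consider the mean of $\vartheta_1$ under this prior tilted by $e^{t\ell}$, as a function of $t\in[0,1]$. At $t=0$ it vanishes, and its derivative is $\bar\varepsilon\zeta_1'$, where $\bar\varepsilon=\|\Theta'\|^2/K$. Its second derivative is at most $8\|\theta\|_\infty\max\ell^2$ in absolute value, which is $O_K(\varepsilon^{3/2})$ in $L^2$. The posterior mean is therefore
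$$\bar\varepsilon\langle A_1,z\rangle+O_K(\varepsilon^{3/2})\quad\text{in }L^2 .$$
The first term has second moment $\mathbb E\bar\varepsilon^2\le(1+C/K)\varepsilon^2$. Let $\varepsilon\to0$ and then $K\to\infty$. ∎

### 4.6 Reference materials

*Concentration* [14]. We use Gaussian concentration for Lipschitz functions, Bernstein's inequality for sums of independent sub-exponential variables, and the bound
$$\mathbb P\big(\|A\|>1+\sqrt{p/n}+u/\sqrt n\big)\le e^{-u^2/2}.$$

*Matrix deviation inequality* [14, Section 9.1]. Let $M$ have $m$ independent standard Gaussian rows, and let $S$ be a subset of the unit ball, with Gaussian width $w(S)=\mathbb E\sup_{b\in S}\langle h,b\rangle$. With probability at least $1-2e^{-u^2}$,
$$\sup_{b\in S}\big|\|Mb\|-\sqrt m\|b\|\big|\le C(w(S)+u).$$
Linear contractions do not increase $w$.

*Hoeffding's comparison* [15, Theorem 4]. A convex function of a sample sum has no larger mean under sampling without replacement than under sampling with replacement.

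*Optimally tuned state evolution* [1, Section 5.2]. Let $\eta(\cdot\,;\gamma)$ be the proximal operator of $\gamma\|\cdot\|_\lambda$. Then
$$e_\lambda(\gamma^*_\lambda,\sigma_z)=\frac1p\inf_{\chi>0}\mathbb E\|\eta(x+\sigma^*h;\sigma^*\chi)-x\|^2,\qquad(\sigma^*)^2=\sigma_z^2+\frac{e_\lambda(\gamma_\lambda^*,\sigma_z)}\delta .\tag{17}$$
In particular, $0\le(\sigma^*)^2-\sigma_z^2\le\|x\|^2/n$.
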